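# A Sharp Threshold for Fisher-Geometric Sharpness Bounds on the Generalization of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmed, Sarmah and Dutta model mini-batch SGD as a diffusion whose noise covariance is proportional to the Fisher matrix $G$, and propose that the Riemannian sharpness $\operatorname{tr}(G^{-1}\nabla^2\mathcal L)$ controls its generalization. We determine how far this can hold. Let $\kappa$ be the ratio of the largest to the smallest Fisher eigenvalue over a periodic parameter space. If $\kappa<17+12\sqrt2\approx33.97$, the stationary average of Riemannian sharpness gives a dimension-free PAC-Bayes bound for every smooth loss, up to an explicit term for the variation of $G$. If $\kappa>17+12\sqrt2$, no bound is possible, even when that term vanishes: we construct classifiers with a fixed number of parameters and any prescribed average sharpness on which the diffusion memorizes random labels. Both results follow from a classification of all measures $\operatorname{tr}(f(G)\nabla^2\mathcal L)$ by a triangle inequality. For the damped measure used in practice, the critical damping is $\lambda_{\max}(G)/(8+4\sqrt5)$. For large $\kappa$ the failure occurs even with a constant Fisher matrix and five parameters.

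## 1 Introduction

Which notion of flatness explains the generalization of stochastic gradient descent? The trace of the loss Hessian is the usual candidate, but it changes under reparametrizations that preserve the predictor [4]. Ahmed, Sarmah and Dutta [1] therefore use the Riemannian sharpness $\mathcal S_R=\operatorname{tr}(G^{-1}\nabla^2\mathcal L)$. They give the Fisher matrix $G$ two roles, as the metric for curvature and as the covariance of the SGD noise. Their aim is to connect $\mathcal S_R$, the stationary law of SGD and a PAC-Bayes bound.

That connection has not been established. With anisotropic noise the stationary law is in general not a Gibbs law [9], and the bound displayed in Corollary 2 of [1] decreases as sharpness grows. Two of the authors have since replaced the claim about the stationary law by a conditional local formula [2].

We ask whether the sharpness that SGD encounters, averaged over its true stationary law, bounds the generalization gap. The answer depends on the Fisher spectrum and changes at an explicit threshold.

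### Contributions

- For every weight $f$, we find the best constant $c_f$ with which the average of $\operatorname{tr}(f(G)\nabla^2\mathcal L)$ controls the concentration of the stationary law (Theorems 1 and 2). A triangle inequality decides its sign (Lemma 2).
- If $c_f>0$, a dimension-free PAC-Bayes bound holds (Theorem 1). If $c_f<0$, there is no nontrivial bound, even one that depends on the dimension, learning rate and batch size (Theorem 3).
- We compute the thresholds for Riemannian and damped sharpness. Every valid nonincreasing weight is nearly constant far below the top of the spectrum (Corollaries 1–3).
- For constant diagonal $G$, Riemannian sharpness satisfies the ideal inequality exactly when $G$ has at most two distinct eigenvalues. With three it can fail completely (Theorem 4).

Unlike the stationary bounds in [11–14], ours needs neither a quadratic approximation nor a Gibbs representation of the stationary law, and it comes with a converse.

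## 2 Related Work

### 2.1 Flat Minima and Invariant Sharpness

The link between flatness and generalization goes back to Hochreiter and Schmidhuber [3]. After the critique of Dinh et al. [4], invariant measures were studied by Jang et al. [5] and Kristiadi et al. [6]. Xu et al. [7] show in a solvable model that anisotropic noise can make SGD prefer sharp solutions. They study which solution is selected, whereas we study what a measured sharpness can certify.

### 2.2 SDE Analyses of SGD

We use the diffusion model of Li, Tai and E [8]. Chaudhari and Soatto [9] emphasized that anisotropic noise produces stationary probability currents. Such currents drive our counterexamples.

### 2.3 PAC-Bayes Bounds for Diffusions

He, Liu and Tao [11], Meng et al. [12] and Wang and Mao [13] bound generalization through a stationary law computed from a quadratic model of the loss. Harel et al. [14] allow nonconvex losses, but need control of a Gibbs potential for the stationary law. Clerico et al. [15] obtain bounds from the Euclidean Hessian trace accumulated along a deterministic trajectory. Dupuis et al. [16] combine entropy flows with logarithmic Sobolev inequalities. These last two are closest in method to our upper bound.

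### 2.4 Origins of the Techniques

Our upper bound combines the classical entropy and energy balances of a stationary diffusion. For Euclidean sharpness the entropy balance alone suffices, and we claim no novelty in that case. The energy balance appears for SGD in Yaida [10]. Adding multiples of such identities to obtain a pointwise inequality is the translation method from the theory of composites [17]. Our examples are inspired by Brownian heat engines [18] and three-level thermal cycles [19].

## 3 Methodology

### 3.1 Problem Setup

To avoid boundary terms, parameters lie on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Densities, and integrals without limits, refer to the uniform probability measure. A classifier $p_\theta(y\mid x)$ has Fisher matrix

$$G(\theta)=\mathbb E_x\,\mathbb E_{y\sim p_\theta(\cdot\mid x)}\big[\nabla\log p_\theta\,\nabla\log p_\theta^\top\big].$$

Let $\mathcal L$ be the training loss on $n$ i.i.d. examples. For learning rate $\eta$ and batch size $B$, we study the Itô diffusion of [1]:

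$$d\theta=-\nabla\mathcal L(\theta)\,dt+\sqrt{2T}\,G(\theta)^{1/2}\,dW_t,\qquad T=\frac{\eta}{2B}.\tag{1}$$

**Assumption 1.** $\mathcal L$ and $G$ are smooth. At every $\theta$, the eigenvalues of $G(\theta)$ lie in a compact set $\Lambda$ with minimum $a>0$ and maximum $b$.

We write $\kappa=b/a$. Unless stated otherwise, $\Lambda=[a,b]$ with $a<b$. By ellipticity, (1) has a unique stationary density $\rho$, which is smooth and positive. The *gap* is the test error minus the training error, for the 0–1 loss, averaged over $\theta\sim\rho$.

### 3.2 Weighted Sharpness

For a smooth weight $f:(0,\infty)\to(0,\infty)$, define

$$\mathcal S_f(\theta)=\operatorname{tr}\big(f(G(\theta))\,\nabla^2\mathcal L(\theta)\big),\qquad \bar{\mathcal S}_f=\mathbb E_\rho\,\mathcal S_f .$$

The weights $1$, $1/g$ and $1/(g+\lambda)$ give Euclidean, Riemannian and damped sharpness. We average because the Hessian at a single minimum can be altered freely by a perturbation of arbitrarily small $C^1$ norm, which barely affects (1).

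Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(\rho;\mathbb R^d)$, and put

$$u=-\nabla\log\rho,\qquad \mathcal I=\|u\|^2,\qquad \Gamma=(\max_\Lambda f)\,\|\operatorname{div}G\|+b\,\|\operatorname{div}f(G)\|.$$

Divergences of matrices are taken row by row. The quantity $\mathcal I$ measures how concentrated $\rho$ is. The quantity $\Gamma$ accounts for the variation of $G$, which [1] neglects. All our counterexamples have $\Gamma=0$.

The results are governed by the constant

$$c_f=\sup_{\alpha,\beta\in\mathbb R}\ \inf_{g\in\Lambda,\ K\in\mathbb R}\big\{f(g)K+(\alpha K-\beta)(K-g)\big\}.\tag{2}$$

Taking $\alpha=1$ shows that $c_f>-\infty$. Taking $K=g$ shows that $c_f\le\min_\Lambda gf(g)$. For $f=1$, the pair $(\alpha,\beta)=(0,1)$ gives $c_f=a$.

### 3.3 Standard Results

We use three published theorems.

- **PAC-Bayes [20].** Fix a prior $\pi$ and $n\ge8$. With probability at least $1-\delta$, every posterior $\rho$ satisfies $2n\,\mathrm{gap}^2\le \mathrm{KL}(\rho\|\pi)+\log(2\sqrt n/\delta)$.
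- **Logarithmic Sobolev inequality [21].** On the circle, and by tensorization on $\mathbb T^d$, $\mathrm{KL}(\rho\|\mathrm{uniform})\le\mathcal I/2$.
- **Nash embedding [22].** Every smooth positive definite matrix field on $\mathbb T^d$ is a finite sum $\sum_l\nabla F_l\nabla F_l^\top$ with smooth $F_l:\mathbb T^d\to\mathbb R$.

## 4 Theoretical Framework

### 4.1 Lemma 1: Stationarity as a Projection

Let $P$ be the orthogonal projection in $L^2(\rho;\mathbb R^d)$ onto the closure of the gradients of smooth functions. A smooth field $v$ has $Pv=0$ exactly when $\nabla\cdot(\rho v)=0$.

**Lemma 1.** *With $w=\nabla\mathcal L/T$,*

$$w=P(Gu-\operatorname{div}G),\qquad \bar{\mathcal S}_f=T\,\langle w,\ f(G)u-\operatorname{div}f(G)\rangle.\tag{3}$$

*Given $G$ and $T$, every smooth positive density is stationary for some smooth loss.*

*Proof.* The stationary Fokker–Planck equation is

$$\nabla\cdot(\rho\nabla\mathcal L)=-T\sum_{i,j}\partial_i\partial_j(G_{ij}\rho).$$

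It says that $\rho\,(w-Gu+\operatorname{div}G)$ is divergence-free. Since $Pw=w$, the first identity follows. The second is an integration by parts. For given $\rho$, the same equation is a self-adjoint elliptic equation for $\mathcal L$ whose right side has mean zero, so it has a smooth solution. ∎

### 4.2 Theorem 1: Average Sharpness Controls Generalization When $c_f>0$

**Theorem 1.** *If $\Gamma=0$, then*

$$\bar{\mathcal S}_f\ \ge\ c_f\,T\,\mathcal I.\tag{4}$$

*If $c_f>0$ and $n\ge8$, then for any $\Gamma$, with probability at least $1-\delta$,*

$$|\mathrm{gap}|\le\sqrt{\frac1{2n}\left(\frac{B\,(\bar{\mathcal S}_f)_+}{c_f\,\eta}+\log\frac{2\sqrt n}{\delta}\right)}+\frac{\Gamma}{c_f\sqrt n}.\tag{5}$$

*Both statements hold for every compact $\Lambda\subset(0,\infty)$.*

*Proof.* **Step 1: A pointwise inequality.** Fix $(\alpha,\beta)$ for which the infimum in (2) is a finite number $c$. Substituting $K=y/x$, and using continuity at $x=0$, gives

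$$f(g)xy+(\alpha y-\beta x)(y-gx)\ge cx^2\qquad(x,y\in\mathbb R,\ g\in\Lambda).$$

Summing in an eigenbasis of $G(\theta)$ gives, for all $X,Y\in\mathbb R^d$,

$$Y^\top f(G)X+(\alpha Y-\beta X)^\top(Y-GX)\ge c|X|^2.\tag{6}$$

**Step 2: The two balances.** Take $X=u$ and $Y=w_0:=PGu$, and integrate against $\rho$. The field $w_0-Gu$ is orthogonal to the range of $P$, which contains $u$ and $w_0$. The second term of (6) therefore integrates to zero. Optimizing over $(\alpha,\beta)$ gives

$$\langle w_0,f(G)u\rangle\ge c_f\mathcal I.$$

With Lemma 1, this proves (4).

**Step 3: Variation of $G$.** Suppose $c_f>0$. We have $w=w_0-P\operatorname{div}G$ and $\|w_0\|\le b\sqrt{\mathcal I}$. Since $c_f\le b\max_\Lambda f$, the AM–GM inequality gives $\|\operatorname{div}G\|\,\|\operatorname{div}f(G)\|\le\Gamma^2/(4c_f)$. Expanding (3),

$$\bar{\mathcal S}_f/T\ge c_f\mathcal I-\Gamma\sqrt{\mathcal I}-\frac{\Gamma^2}{4c_f}.$$

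Completing the square yields

$$\sqrt{\mathcal I}\le\sqrt{(\bar{\mathcal S}_f)_+/(c_fT)}+2\Gamma/c_f.$$

The logarithmic Sobolev inequality and PAC-Bayes with the uniform prior now give (5). ∎

### 4.3 Lemma 2: The Triangle Criterion

Call a smooth map $(g,K):\mathbb T\to[a,b]\times\mathbb R$ a *balanced cycle* if

$$\int(K-g)=0\qquad\text{and}\qquad\int K(K-g)=0.\tag{7}$$

**Lemma 2.**

*(i) The supremum in (2) is attained, and $c_f$ is the infimum of $\int f(g)K$ over balanced cycles.*

*(ii) We have $c_f\ge0$ if and only if there are $p,q\ge0$ such that*

$$|p\sqrt g-q|\le\sqrt{f(g)}\le p\sqrt g+q\qquad\text{for all }g\in[a,b].\tag{8}$$

*We have $c_f>0$ if and only if both inequalities can be made strict.*

Condition (8) says that $\sqrt{f(g)}$, $p\sqrt g$ and $q$ are the side lengths of a triangle.

*Proof.* **Step 1: A convex set of averages.** Integrating the expression in (2) shows that every balanced cycle has $\int f(g)K\ge c_f$. For the converse, put

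$$\Phi(g,K)=\big(K-g,\ K(K-g),\ f(g)K\big).$$

Let $\mathcal C\subset\mathbb R^3$ be the set of averages of $\Phi$ over all smooth loops, balanced or not, that equal $(a,a)$ near a base point. Concatenating rescaled loops shows that $\mathcal C$ is convex. Its closure contains every value of $\Phi$, since a loop can spend almost all its time at one point.

The projection of $\mathcal C$ onto the first two coordinates has the origin in its interior. Otherwise some $(\alpha,\beta)\ne0$ would satisfy $(\alpha K-\beta)(K-g)\ge0$ for all $g$ and $K$. Differentiating at $K=g$ would give $\alpha g=\beta$ throughout $[a,b]$, which is impossible.

**Step 2: Duality.** The convex function $V(y)=\inf\{z:(y,z)\in\mathcal C\}$ is less than $+\infty$ near $0\in\mathbb R^2$, and $V(0)\ge c_f>-\infty$. It therefore has a subgradient $(\beta,-\alpha)$ at $0$. Thus $z+\alpha y_2-\beta y_1\ge V(0)$ on the closure of $\mathcal C$, and in particular at every value of $\Phi$. This gives $c_f\ge V(0)$ and proves (i).

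**Step 3: The discriminant.** The expression in (2) equals

$$\alpha K^2+(f(g)-\alpha g-\beta)K+\beta g.$$

It is nonnegative for all $K$ exactly when $\alpha,\beta\ge0$ and $(f(g)-\alpha g-\beta)^2\le4\alpha\beta g$. With $\alpha=p^2$ and $\beta=q^2$, this is (8).

If (8) is strict, then $\alpha>0$ and the infimum is positive by compactness of $[a,b]$. Conversely, a positive infimum with $\alpha>0$ makes the discriminant negative, so (8) is strict. A positive infimum with $\alpha=0$ forces $f\equiv\beta$ on $[a,b]$. In that case (8) is strict for $q=\sqrt\beta$ and small $p>0$. ∎

### 4.4 Theorem 2: The Constant $c_f$ Is Optimal

**Theorem 2.** *For every $T>0$,*

$$\inf\frac{\bar{\mathcal S}_f}{T\,\mathcal I}=c_f,$$

*where the infimum is over all dimensions and all pairs $(\mathcal L,G)$ satisfying Assumption 1 with $\Gamma=0$ and $\mathcal I>0$. It suffices to use diagonal $G$.*

In the construction, one coordinate acts as a clock and sets the noise level of many other coordinates. Those coordinates expand and contract as the clock turns, and in doing so they drive it.

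*Proof.* By (4) and Lemma 2, it suffices to approach $\int f(g)K$ for a given balanced cycle $(g,K)$. Put $h=K-g$. Let $k$ be a large integer and $N=k^4$. Implied constants below do not depend on $k$.

Use coordinates $(\tau,z_1,\dots,z_N)$ on $\mathbb T^{N+1}$, and set

$$G=\operatorname{diag}\big(a,\ g(\tau),\dots,g(\tau)\big).$$

No diagonal entry depends on its own coordinate, so $\Gamma=0$.

**Step 1: The stationary law.** For $0<A<1$, define

$$r_A(z)=1+A\cos kz,\qquad E(A)=\int r_A\log r_A,\qquad J(A)=\int\frac{A^2\sin^2kz}{r_A(z)}.$$

Neither $E$ nor $J$ depends on $k$. Integration by parts gives $E'(A)=J(A)/A>0$. For a small fixed $\varepsilon>0$, the equation

$$E(A(\tau))=E(1/2)-\varepsilon\int_0^\tau h$$

therefore defines a smooth function $A(\tau)\in[1/4,3/4]$. It is periodic by the first condition in (7), and it satisfies

$$J(A)A'=-\varepsilon hA.\tag{9}$$

Define

$$\rho=\mu(\tau)\prod_{i=1}^N r_{A(\tau)}(z_i),\qquad \mu(\tau)=\frac{\mu_0}{J(A(\tau))},$$

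where $\mu_0$ normalizes $\mu$. Lemma 1 gives a smooth loss $\mathcal L$ with stationary density $\rho$ and $\nabla\mathcal L/T=w=PGu$.

**Step 2: The field $u$.** Write $u=(u_\tau,u_z)$. The entries of $u_z$ are $kA\sin(kz_i)/r_A(z_i)$, so $\mathbb E_\rho[\,|u_z|^2\mid\tau]=Nk^2J(A)$. By the choice of $\mu$, every continuous function $\psi(\tau)$ satisfies

$$\mathbb E_\rho\big[\psi(\tau)|u_z|^2\big]=\mu_0k^6\int\psi.\tag{10}$$

Put

$$Y=\sum_i\big(\log r_{A(\tau)}(z_i)-E(A(\tau))\big),\qquad Z=\sum_i\partial_\tau\log r_{A(\tau)}(z_i).$$

Given $\tau$, each is a sum of $N$ independent, centered, uniformly bounded terms. Hence $\|Y\|$ and $\|Z\|$ are $O(k^2)$. Since $u_\tau=-\mu'/\mu-Z$,

$$\|u_\tau\|=O(k^2),\qquad \mathcal I=\mu_0k^6+O(k^4).\tag{11}$$

**Step 3: A gradient field.** The function

$$\phi=-K(\tau)Y+N\varepsilon\int_0^\tau Kh$$

is periodic by the second condition in (7). Since $\partial_\tau Y=Z+N\varepsilon h$,

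$$\nabla\phi=\big(-K'Y-KZ,\ \ Ku_z\big).$$

**Step 4: A current.** Let $v=\big(k^2J(A)/\varepsilon,\ hu_z\big)$. By (9),

$$\nabla\cdot(\rho v)=\mu_0k^2\Big(\frac{A'}{\varepsilon}+\frac{hA}{J(A)}\Big)\sum_i\cos(kz_i)\prod_{j\ne i}r_A(z_j)=0.$$

Thus $Pv=0$.

**Step 5: Comparison.** The field $e=Gu-\nabla\phi+v$ has $z$-components $(g-K+h)u_z=0$. Its $\tau$-component has norm $O(k^2)$. Therefore

$$w=PGu=\nabla\phi+Pe,\qquad\|Pe\|=O(k^2).$$

By (3), (10) and (11),

$$\bar{\mathcal S}_f/T=\langle\nabla\phi,f(G)u\rangle+O(k^5)=\mu_0k^6\int f(g)K+O(k^5).$$

Divide by $\mathcal I$ and let $k\to\infty$. ∎

### 4.5 Lemma 3: Realization by a Classifier

We next show that $G$ and $\mathcal L$ can be the exact Fisher matrix and cross-entropy of one model.

**Lemma 3.** *Let $x$ be uniform on a finite set, let $\ell(\theta;x,y)$ be smooth in $\theta$ for $y=\pm1$, and let $G$ be smooth and positive definite. There is a smooth softmax classifier, with classes $\pm1$ and finitely many auxiliary classes, such that:*

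1. *$-\log p_\theta(y\mid x)=\ell(\theta;x,y)+M$ for $y=\pm1$ and a constant $M$;*
2. *the Fisher matrix is exactly $G$;*
3. *the most probable class is always one of $\pm1$.*

*Proof.* Set $p_\theta(y\mid x)=e^{-M-\ell}$ for $y=\pm1$, and let $\pi_x(\theta)$ be the sum of these two probabilities. Distribute the remaining mass $1-\pi_x$ according to a distribution $r_\theta$ on auxiliary classes, with Fisher matrix $G_r$. Because the score of $r_\theta$ has mean zero, the classifier has Fisher matrix $G_1+(1-\mathbb E_x\pi_x)G_r$, where

$$G_1=\mathbb E_x\Big[\sum_{y=\pm1}e^{-M-\ell}\,\nabla\ell\,\nabla\ell^\top+\frac{\nabla\pi_x\nabla\pi_x^\top}{1-\pi_x}\Big]=O(e^{-M}).$$

For large $M$, the required matrix $G_r=(G-G_1)/(1-\mathbb E_x\pi_x)$ is positive definite. By Nash's theorem it equals $\sum_{l=1}^D\nabla F_l\nabla F_l^\top$.

Let $\gamma$ be a smooth periodic curve of positive distributions on three points, parametrized by Fisher arclength. Then $r_\theta(l,j)=\gamma_j(\sqrt D\,F_l(\theta))/D$ has Fisher matrix $G_r$. Finally, split each auxiliary class into many equally likely copies. This preserves the Fisher matrix and gives property 3. ∎

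### 4.6 Theorem 3: No Generalization Bound Exists When $c_f<0$

**Theorem 3.** *Suppose $c_f<0$. There is a dimension $d=d(f,a,b)$ with the following property. For all $n,\eta,B$, all $\varepsilon\in(0,1)$ and all $s\in\mathbb R$, there are a data distribution and a smooth softmax classifier on $\mathbb T^d$, trained with cross-entropy, such that:*

1. *its Fisher matrix is diagonal, has spectrum in $[a,b]$, and has $\Gamma=0$;*
2. *with probability at least $1-\varepsilon$ over the sample, $\bar{\mathcal S}_f=s$, the training error averaged over $\rho$ is at most $\varepsilon$, and the test error is $1/2$.*

So any high-probability bound on the gap in terms of $(\bar{\mathcal S}_f,n,d,\eta,B,a,b)$ must be at least $1/2$.

*Proof.* We use three blocks of coordinates. The loss is a sum over blocks, and each block of $G$ depends only on its own coordinates. The stationary law is then a product, and $\bar{\mathcal S}_f$ is additive.

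**Step 1: Negative sharpness.** Theorem 2 gives $(\mathcal L_0,G_0)$ on some $\mathbb T^{d_0}$ with stationary density $\rho_0$ and average sharpness $-s_0<0$. The dimension $d_0$ does not depend on $T$, because changing $T$ only rescales $\mathcal L_0$. For an integer $j\ge1$, the pair $(\mathcal L_0(j\theta),G_0(j\theta))$ has stationary density $\rho_0(j\theta)$ and average sharpness $-j^2s_0$.

**Step 2: Memorization.** Let $x$ be uniform on $\{1,\dots,m\}$ with $m\ge n^2/\varepsilon$, and let $y$ be an independent fair sign. With probability at least $1-\varepsilon$ the training inputs are distinct, which we assume from now on.

Divide a circle with coordinate $\vartheta$ into $2^m$ equal arcs, indexed by $\sigma\in\{\pm1\}^m$. Let $\chi$ consist of the same nonzero, nonnegative smooth bump inside each arc. Put $F_x=\sigma_x\chi$ on arc $\sigma$. Give this coordinate the Fisher entry $a$ and the loss

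$$\mathcal L_1(\vartheta)=-\frac Rn\sum_{i=1}^n y_iF_{x_i}(\vartheta).$$

Its stationary density is proportional to $e^{-\mathcal L_1/(aT)}$. Every global minimizer lies in the open set where $y_iF_{x_i}>0$ for all $i$. For large $R$, that set has stationary probability at least $1-\varepsilon$.

Any two samples with distinct inputs give losses that differ by a permutation of the arcs. Hence one value of $R$ works for all of them, and they share one average sharpness $s_1$.

**Step 3: Adjusting the total.** Give a last coordinate $\vartheta'$ the Fisher entry $a$ and the loss $R'\cos\vartheta'$. Its average sharpness $-f(a)R'\,\mathbb E\cos\vartheta'$ is continuous in $R'$, vanishes at $R'=0$, and tends to infinity. Choose $j$ so that $s_1-j^2s_0\le s$. Then choose $R'$ to make the total equal to $s$.

**Step 4: The classifier.** Apply Lemma 3 to

$$\ell=\mathcal L_0(j\theta)-R\,yF_x(\vartheta)+R'\cos\vartheta',\qquad G=\operatorname{diag}(G_0(j\theta),a,a).$$

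Neither depends on the sample. The classifier predicts the sign of $F_x$ whenever $F_x\ne0$, so Step 2 bounds its training error. Its test error is $1/2$ because the labels are independent fair signs. ∎

### 4.7 Corollary 1: The Threshold for Riemannian Sharpness

**Corollary 1.** *For $f(g)=1/g$,*

$$c_f=1-\frac{(\kappa^{1/4}-\kappa^{-1/4})^4}{16}.$$

*Thus (5) holds when $\kappa<17+12\sqrt2$, and Theorem 3 applies when $\kappa>17+12\sqrt2$.*

*Proof.* For this weight, rescaling $g$ and $K$ together leaves (2) unchanged, so we may assume $ab=1$. Put $D=a+b-2=(\kappa^{1/4}-\kappa^{-1/4})^2$. With $\alpha=1$ and $h=K-g$, the expression in (2) is

$$1+h^2+h\,(g+g^{-1}-\beta)\ \ge\ 1-\tfrac14(g+g^{-1}-\beta)^2.\tag{12}$$

Since $g+g^{-1}\in[2,2+D]$, the choice $\beta=2+D/2$ gives $c_f\ge1-D^2/16$.

Conversely, let $(g,h)$ take the values $(a,-D/4)$, $(1,D/4)$ and $(b,-D/4)$ with probabilities $\frac14,\frac12,\frac14$. Then

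$$\mathbb Eh=0,\qquad \mathbb E[gh]=\mathbb E[h/g]=-D^2/16=-\mathbb Eh^2.$$

For every $(\alpha,\beta)$, the expression in (2) therefore has mean $1-D^2/16$. Finally, $D<4$ is equivalent to $\sqrt\kappa<3+2\sqrt2$. ∎

### 4.8 Corollary 2: The Critical Damping

**Corollary 2.** *Let $f(g)=1/(g+\lambda)$ with $\lambda>0$. If $b<(8+4\sqrt5)\lambda$, then $c_f>0$ for every $a$. If $b>(8+4\sqrt5)\lambda$, then $c_f<0$ for all sufficiently small $a$.*

*Proof.* Solvability of (8) is unaffected by rescaling $g$ or $f$, so take $\lambda=1$. Put $y=(1+g)^{-1/2}$ and $\psi(y)=y^2(1-y)/(1+y)$. For $q=1$, the right inequality in (8) holds strictly, and the left one reads

$$\psi(y)\le p^2\le\psi(-y).\tag{13}$$

With $\omega=(\sqrt5-1)/2$, expansion verifies the identity

$$(1+y)\big(\omega^5-\psi(y)\big)=(y-\omega)^2(y+\omega^3).$$

Hence the maximum of $\psi$ on $(0,1)$ is $\omega^5$. It is attained at $y=\omega$, that is, at $g=1/\omega$. Also, $\psi(-y)-\omega^5$ has the sign of $y-\omega^3$, which changes at $g=\omega^{-6}-1=8+4\sqrt5$.

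If $b<8+4\sqrt5$, then $p^2$ slightly above $\omega^5$ makes (13) strict on $(0,b]$.

Now let $b>8+4\sqrt5$, and suppose (8) is solvable for arbitrarily small $a$. The solution sets are nested and compact, so one pair $(p,q)$ works on all of $(0,b]$. Letting $g\to0$ forces $q=1$. Then (13) gives $p^2\ge\omega^5$ at $g=1/\omega$ and $p^2<\omega^5$ at $g=b$, a contradiction. ∎

**Remark.** The Fisher matrices in Theorem 3 are diagonal. The negative conclusion therefore also covers the diagonal statistic $\sum_iH_{ii}/(G_{ii}+\lambda)$, with $H=\nabla^2\mathcal L$, which the experiments in [1] estimate.

### 4.9 Corollary 3: Valid Weights Are Nearly Euclidean

**Corollary 3.** *If $f$ is nonincreasing and $c_f\ge0$, then for every $g\in[a,b]$,*

$$\sqrt{f(g)/f(a)}\ \ge\ 1-2\,\frac{\sqrt g+\sqrt a}{\sqrt b-\sqrt a}.$$

*Proof.* By (8), $|\sqrt{f(g)}-q|\le p\sqrt g$. Hence $\sqrt{f(a)}-\sqrt{f(g)}\le p(\sqrt g+\sqrt a)$. Also,

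$$p\sqrt b\le q+\sqrt{f(b)}\le p\sqrt a+2\sqrt{f(a)}.$$

Substitute the resulting bound on $p$. ∎

A valid nonincreasing weight must therefore treat all directions with $g\ll b$ almost equally. In particular, every power $g^{-\gamma}$ with $\gamma>0$ fails once $\kappa$ is large.

## 5 Constant Fisher Matrices

The example in Theorem 2 uses a varying Fisher matrix and a large dimension. Neither is needed for failure at large $\kappa$.

**Theorem 4.**

*(i) Let $G$ be constant and diagonal. The inequality $\bar{\mathcal S}_R\ge T\mathcal I$ holds for every smooth loss if and only if $G$ has at most two distinct eigenvalues.*

*(ii) Suppose $f(g)\to0$ as $g\to\infty$. For all sufficiently large $\kappa$, the conclusion of Theorem 3 holds with $d=5$ and $G=\operatorname{diag}(1,\sqrt\kappa,\kappa,1,1)$.*

For a density on $\mathbb T^3$ and $\xi,\zeta\in\mathbb R^3$, write $D_\xi=\operatorname{diag}(\xi)$ and

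$$\mathcal Q(\xi,\zeta)=\big\langle(I-P)D_\xi u,\ (I-P)D_\zeta u\big\rangle.$$

**Lemma 4.** *Let $\nu\ne0$ satisfy $\nu_1+\nu_2+\nu_3=0$. There is a sequence of smooth positive densities with $\mathcal Q(\nu,\nu)>0$ along which*

$$\frac{\mathcal Q(\xi,\zeta)}{\mathcal Q(\nu,\nu)}\longrightarrow\frac{(\nu\cdot\xi)(\nu\cdot\zeta)}{|\nu|^4}\qquad\text{for all }\xi,\zeta.$$

*Proof.* **Step 1: Wells joined in one loop.** Choose disjoint closed arcs $I_0,I_1\subset\mathbb T$. Let $\chi$ be smooth, positive in their interiors, and zero elsewhere. Call the eight sets $I_i\times I_j\times I_l$ *cubes*, labelled $ijl$. Replacing one factor by one of the two complementary arcs gives a *bar* that joins two cubes. Fix a loop of six bars through the cubes

$$000\to100\to110\to111\to011\to001\to000.$$

Call a smooth function *simple* if it is constant near each cube and, on each bar, depends only on the coordinate along that bar. Any cube values, together with smooth bar profiles that equal those values near their ends, extend to a simple function by a partition of unity.

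Let $F$ be simple, with value $\nu_1$ on cube $100$, value $\nu_1+\nu_2$ on cube $110$, and value $0$ on the other cubes. Fix its profiles on the loop. On the middle third of every other bar, let it equal a large number $R$. For $0<\varepsilon<1$, put

$$\rho=e^{-F}\prod_{i=1}^3\big(\chi(\theta_i)+\varepsilon\big).$$

We omit the normalization, which cancels in the ratio. Since $D_\xi u-D_\xi\nabla F$ is a gradient,

$$\mathcal Q(\xi,\xi)=\inf_\phi\int|D_\xi\nabla F-\nabla\phi|^2\rho.\tag{14}$$

The first three bars of the loop run in directions $1,2,3$, and $F$ increases along them by $\nu_1,\nu_2,\nu_3$. Its net increase along each of the other three is zero. So $D_\xi\nabla F$ has circulation $\nu\cdot\xi$ around the loop.

**Step 2: A lower bound for $\xi=\nu$.** Consider the closed polygon that follows the loop through the centers of its cubes, and all its small translates. On each, $D_\nu\nabla F-\nabla\phi$ has circulation $|\nu|^2$ for every $\phi$. On each, $\rho\ge c\varepsilon$, because two coordinates stay near the centers of the arcs. Apply Cauchy–Schwarz on each translate and integrate over the translates. This gives $\mathcal Q(\nu,\nu)\ge c'\varepsilon$, with $c'>0$ independent of $R$ and $\varepsilon$.

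**Step 3: An upper bound for $\xi\perp\nu$.** The circulation now vanishes. We can therefore choose a simple $\phi$ with $\nabla\phi=D_\xi\nabla F$ on the loop and with cube values independent of $R$. On any other bar, in direction $i$, make $\phi-\xi_iF$ constant on each outer third. Interpolate on the middle third with slope bounded independently of $R$.

The integrand in (14) then vanishes on the cubes and bars, except on those middle thirds, where $\rho\le C\varepsilon e^{-R}$. Off the cubes and bars, $\chi$ vanishes in at least two coordinates, so $\rho\le C_R\varepsilon^2$. Hence

$$\mathcal Q(\xi,\xi)\le C\varepsilon e^{-R}+C'_R\varepsilon^2.$$

Let $R\to\infty$, choosing $\varepsilon$ so that $C'_R\varepsilon\to0$. Then $\mathcal Q(\xi,\xi)/\mathcal Q(\nu,\nu)\to0$ on a basis of $\nu^\perp$. Cauchy–Schwarz for $\mathcal Q$ completes the proof. ∎

*Proof of Theorem 4.* **Step 1: At most two eigenvalues.** Take $\Lambda=\{a,b\}$, scaled so that $ab=1$. Choosing $\beta=a+b$ in (12) gives $c_f\ge1$, and (4) applies.

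**Step 2: Three eigenvalues.** By taking $\rho$ and $\mathcal L$ independent of the other coordinates, we may assume $G=\operatorname{diag}(g_1,g_2,g_3)$ with distinct entries. Write $\mathbf g=(g_i)$ and $\mathbf g^{-1}=(1/g_i)$. By Lemma 1,

$$\bar{\mathcal S}_R/T=\langle PGu,G^{-1}u\rangle=\mathcal I-\mathcal Q(\mathbf g,\mathbf g^{-1}).$$

The vectors $\mathbf g^{-1}$, $(1,1,1)$ and $\mathbf g$ are linearly independent, by the Vandermonde determinant. Choose $\nu$ with zero sum and $\nu\cdot\mathbf g=\nu\cdot\mathbf g^{-1}=1$. Lemma 4 gives a density with $\mathcal Q(\mathbf g,\mathbf g^{-1})>0$. This proves (i).

**Step 3: Negative sharpness.** Let $C_{ij}=\langle PD_{e_i}u,D_{e_j}u\rangle$, which depends only on $\rho$. Since $D_{e_3}u\perp D_{e_1}u$, we have $C_{31}=-\mathcal Q(e_3,e_1)$. Lemma 4 with $\nu=(1,-2,1)$ gives a density with $C_{31}<0$.

Fix that density, and take $\mathbf g=(1,\sqrt\kappa,\kappa)$. The loss given by Lemma 1 satisfies

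$$\bar{\mathcal S}_f/T=\sum_{i,j}g_if(g_j)C_{ij}=\kappa\big(f(1)C_{31}+o(1)\big)\qquad(\kappa\to\infty).$$

This is eventually negative. Use this three-dimensional pair in Step 1 of the proof of Theorem 3. ∎

## 6 Results and Discussion

| Sharpness | Fisher spectrum | Bound (5) holds | No bound exists |
|---|---|---|---|
| Euclidean | in $[a,b]$ | always | never |
| Riemannian | in $[a,b]$ | $\kappa<17+12\sqrt2$ | $\kappa>17+12\sqrt2$ |
| Damped | in $[a,b]$, $a$ small | $\lambda>b/(8+4\sqrt5)$ | $\lambda<b/(8+4\sqrt5)$ |
| Riemannian | two constant values | always | never |
| Riemannian | constant values $1,\sqrt\kappa,\kappa$ | $\kappa<17+12\sqrt2$ | $\kappa$ large |

### 6.1 The Rate Below the Threshold

The dependence of (5) on $B\bar{\mathcal S}_f/(\eta n)$ is optimal. Use the data distribution of Theorem 3. Apply Lemma 3 with $d=m$, $G=aI$ and $\ell=-\gamma nTa\,y\cos\theta_x$, where $0<\gamma\le1$. For distinct inputs, $\rho\propto\exp(\gamma\sum_iy_i\cos\theta_{x_i})$. Hence $\bar{\mathcal S}_f=af(a)T\mathcal I\le af(a)Tn\gamma^2$, while

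$$\mathrm{gap}=\frac{\int\sinh(\gamma|\cos z|)}{2\int\cosh(\gamma\cos z)}\ \ge\ \frac{\gamma}{\pi\cosh1}\ \ge\ \frac15\sqrt{\frac{2B\,\bar{\mathcal S}_f}{af(a)\,\eta n}}.$$

### 6.2 The Role of Negative Curvature

The counterexamples rely on indefinite Hessians, so a quadratic model of a minimum cannot detect them. In the extremal cycle of Corollary 1, the distribution expands at the lowest and highest noise levels and contracts at the intermediate one. Above the threshold, expansion at the lowest level takes place under negative curvature, which $G^{-1}$ weights most heavily.

Replacing $\mathcal S_f(\theta)$ by its positive part does not restore a dimension-free bound. In Theorem 3, use many independent copies of the first block instead of rescaling it. Then $\mathcal S_f$ is a bounded term plus a sum of independent bounded terms with negative mean. Hoeffding's inequality gives $\mathbb E_\rho(\mathcal S_f)_+\to0$, while the gap is unchanged.

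Taking the positive part $H_+$ of the Hessian itself does restore a bound, since $\operatorname{tr}H\le b\operatorname{tr}(G^{-1}H_+)$. That argument passes through Euclidean sharpness and costs a factor $\kappa$.

## 7 Conclusion

Under Fisher noise, average Riemannian sharpness controls generalization for arbitrary smooth losses when the Fisher condition number is below $17+12\sqrt2$. Above that value it gives no guarantee. The triangle criterion settles the same question for every spectral weight with $c_f\ne0$. It shows that Euclidean sharpness remains valid at every condition number, and that a damped Fisher weight needs damping comparable to the top Fisher eigenvalue.

**Limitations.** The results concern the stationary law of the diffusion (1) on a torus. As in [1], Fisher noise is a modelling assumption. The counterexamples are designed classifiers, not standard architectures, and their cross-entropy does not vanish at minima. Our $\kappa$ compares eigenvalues across the whole parameter space. We have not decided whether a generalization bound exists in the boundary case $c_f=0$. For constant $G$, the critical condition number is finite and at least $17+12\sqrt2$, but we have not determined its value.
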